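# On a Two-Person Characterization of the Nucleolus of NTU-Games Defined by Multiple Objective Linear and Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Christensen, Lind and Tind characterized the nucleolus of games defined by multiple objective linear programs by the reduced game property and inclusion in the least core of every game. We study solution concepts that have the reduced game property but are required to lie in the least core only for games with at most two players.

If there are infinitely many potential players, every such solution concept contains the nucleolus. Hence the nucleolus is the only single-valued one and the only minimal one. Neither anonymity, covariance nor continuity is assumed.

For a game with $n\ge3$ players we find exactly how many further potential players are needed. The number is $\lfloor (n-1)/2\rfloor$ for set-valued solution concepts and one for single-valued solution concepts. The single-valued result is also proved for continuous concave objectives on compact convex sets.

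**Key Words:** Multiple Objective Programs, Nucleolus, Least Core, Reduced Game Property, NTU-games.

## 1 Introduction

A multiple objective linear program (MOLP) becomes a cooperative game when each objective is regarded as a player. Christensen, Lind and Tind (1996) used this observation to apply the nucleolus of Schmeidler (1969) to such programs. The resulting method minimizes the losses from the ideal point lexicographically, as does the lexicographic equal-loss solution of Chun and Peters (1991). Their main theorem (their Theorem 7), which builds on Maschler, Potters and Tijs (1992), singles out the nucleolus by the reduced game property and inclusion in the least core.

The second axiom is strong. It commits the decision maker to minimizing the largest loss, however many objectives must pay for it. One may ask whether this commitment is needed for more than two objectives.

Related characterizations impose further axioms on problems of all sizes. For games with transferable utility (TU), Sobolev (1975) obtains the prenucleolus from single-valuedness, anonymity, covariance and a reduced game property, and Orshan (1993) weakens anonymity to equal treatment. In bargaining theory, Thomson and Lensberg (1989) obtain the leximin solution from efficiency, anonymity, individual monotonicity and consistency, and Driesen (2016) determines what remains without efficiency. Lensberg (1987) dispenses with anonymity but assumes continuity. For set-valued solutions of TU-games there is a negative result. Orshan and Sudhölter (2003) show that, even with infinitely many potential players, the prenucleolus is not the only minimal non-empty solution satisfying efficiency, covariance, equal treatment and the reduced game property.

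We show that on the games defined by MOLPs the two-person case is decisive. With infinitely many potential players, the nucleolus is contained in every solution concept that has the reduced game property and respects the least core for at most two players. With finitely many potential players we determine exactly how far this remains true. The theorem of Christensen et al. is a special case of the resulting characterization.

The plan of presenting a game as a reduced game of a larger one, whose solution is forced, is due to Sobolev (1975) and is also used by Lensberg (1988). They force the solution by symmetry. Since no symmetry is assumed here, we construct a larger game in which every unwanted payoff can be improved by one or two players.

Section 2 fixes the notation and section 3 introduces pairwise stable payoffs. The larger game is constructed in section 4, and the example in section 5 shows that it cannot be made smaller in general. Section 6 contains the characterization, and section 7 treats convex programs.

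## 2 Concepts from Game Theory

Let $U$ be a finite or infinite set of potential players, and let $N\subseteq U$ have $n$ elements, $1\le n<\infty$. The members of $U\setminus N$ are called *spare*. A vector of ones is denoted by $e$.

A program with objectives $f_i$, $i\in N$, to be maximized over a set $\mathcal A$, defines the NTU-game $\Gamma=(N,V)$ with
$$V_S=\{(f_i(\xi))_{i\in S}\mid \xi\in\mathcal A\}-\mathbb R^S_+,\qquad \emptyset\ne S\subseteq N .$$
A *game* is a pair $(\Gamma,X)$ with a payoff set $X\subseteq V_N$. We consider two classes.

- In $\mathcal G^{MOLP}$, the class of Christensen et al. (1996), the objectives are linear, and $\mathcal A\subseteq\mathbb R^l_+$ and $X$ are non-empty polytopes.
- In the larger class $\mathcal G^{MOCP}$, the objectives are continuous and concave, and $\mathcal A$ and $X$ are non-empty compact convex sets.

A *solution concept* $\sigma$ on a class assigns a non-empty subset of $X$ to each game in the class.

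The excess of $S$ at $x$ is $h_S(x)=\max\{t\mid x_S+te\in V_S\}$. The *least core* $Lcore(\Gamma,X)$ consists of the points of $X$ that minimize the largest excess. The *nucleolus* $Nu(\Gamma,X)$ consists of those that lexicographically minimize the list of all excesses in non-increasing order.

The *reduced game* on $S$ at $x\in X$ has the characteristic sets $V_R$, $R\subseteq S$, and the payoff set $\{x'_S\mid (x'_S,x_{N\setminus S})\in X\}$. Both classes are closed under reduction. Our two basic axioms are the following.

*Reduced game property:* If $x\in\sigma(\Gamma,X)$, then for every coalition $S$ the vector $x_S$ belongs to the solution of the reduced game on $S$ at $x$.

*Two-person inclusion:* $\sigma(\Gamma,X)\subseteq Lcore(\Gamma,X)$ whenever $n\le2$.

Let $z_i^*=\max_{\mathcal A}f_i$ define the ideal point. We identify a payoff $x$ with its *loss vector* $y=z^*-x\ge0$ and put
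$$Y=z^*-X,\qquad W=Y+\mathbb R^N_+ .$$
Reduction does not change $z_i^*$, so the loss set of a reduced game is a section of $Y$. Moreover
$$h_S(x)\le h_{\{i\}}(x)=y_i\quad\text{for } i\in S, \tag{1}$$
since no point of $V_S$ has its $i$-th coordinate above $z_i^*$. Thus the least core is the set of minimizers of $\max_i y_i$ over $Y$.

## 3 Pairwise Stable Payoffs

Let $y,y'\in Y$ be distinct and let $D=\{i\mid y_i\neq y_i'\}$. We say that $y'$ *improves* $y$ if
$$\max_{i\in D}y'_i<\max_{i\in D}y_i .$$
The first lemma is the familiar description of lexicographic optima by max-min fairness, see Bertsekas and Gallager (1992). For $\mathcal G^{MOLP}$, single-valuedness and the reduced game property are due to Christensen et al. (1996).

**Lemma 1:** In both classes the nucleolus is a single point $y^*$. It admits no improvement, and it improves every other point of $Y$. The nucleolus has the reduced game property.

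*Proof:* By compactness some $y^*\in Y$ lexicographically minimizes the losses arranged in non-increasing order. An improvement would lower this list, so $y^*$ admits none.

Let $y\ne y^*$, and let $D$ be the set of coordinates in which they differ. If $\max_D y_i\le\max_D y_i^*$, their midpoint improves $y^*$. Hence $y^*$ improves $y$.

Coalitions disjoint from $D$ have the same excess at both points. By (1), the largest excess among the other coalitions is the largest loss in $D$. Hence $y^*$ has the lexicographically smaller list of excesses, and it is the nucleolus. The last assertion holds because an improvement in a reduced game gives one in the original game. □

A point of $Y$ is *pairwise stable* if it admits no improvement that changes at most two coordinates. The set $K(\Gamma,X)$ of these points plays the part of the prekernel in TU-theory. Two kinds of change are infeasible at such a point:

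- lowering a single loss;
- lowering one loss while raising a strictly smaller loss by a sufficiently small amount.

**Lemma 2:** In both classes, $K$ satisfies the reduced game property and two-person inclusion, and it contains every solution concept that does so. A pairwise stable point that differs from $y^*$ in at most two coordinates equals $y^*$.

*Proof:* Lemma 1 gives $y^*\in K$ and the last assertion, hence also two-person inclusion. The reduced game property is immediate from the definition. If $y$ admits an improvement on a set $D$ with $|D|\le2$, then $y_D$ is outside the least core of the reduced game on $D$. So no solution concept satisfying both axioms selects $y$. □

We also need supporting inequalities at $y^*$. The second part below is analogous to the balancedness condition of Kohlberg (1971). Put $N(t)=\{i\in N\mid y_i^*\ge t\}$.

**Lemma 3:**

1. In both classes, for $t=\max_i y_i^*$ there is a $p\ge0$ with $\sum_i p_i=1$ and $p\cdot y\ge t$ on $W$. If $p_i>0$, then $y_i=t$ throughout the least core.
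2. In $\mathcal G^{MOLP}$, whenever $N(t)\neq\emptyset$ there is a $p$ with $p_i\ge1$ on $N(t)$, $p_i=0$ elsewhere, and $p\cdot(y-y^*)\ge0$ on $W$.

*Proof:* In part 1 we have $t=\min_Y\max_i y_i$, so the minimax theorem provides $p$. A point of the least core satisfies both $y\le te$ and $p\cdot y\ge t$, which gives the second claim.

For part 2, the restriction of $y^*$ to $N(t)$ is a minimal point of the projection of $Y$. Indeed, if $y\in Y$ were below $y^*$ on $N(t)$, with one strict inequality, a short step from $y^*$ towards $y$ would improve $y^*$. Every minimal point of a polytope minimizes a linear function with strictly positive coefficients (Isermann 1974). Rescaling this function gives $p$. □

## 4 Extension of Games in $\mathcal G^{MOLP}$

Let $Q$ be a finite set of spare players, and give each of them the objective zero. This leaves $V_S$ unchanged for $S\subseteq N$. Every non-empty polytope $T\subseteq W\times\mathbb R^Q_+$ is then the loss set of a game on $N\cup Q$. In $\mathcal G^{MOCP}$ the same holds for compact convex $T$. We call this game an *extension at* $w^*\in\mathbb R^Q_+$ if
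$$\{y\mid (y,w^*)\in T\}=Y.$$
Its reduced game on $N$ at any point $(y,w^*)$ is $(\Gamma,X)$.

An extension cannot enlarge $V_N$. A player with too large a loss may therefore be unable to gain unless several others lose. In the following construction, these others are led to give way one at a time, each in favour of a new player.

**Theorem 4:** Let $(\Gamma,X)\in\mathcal G^{MOLP}$, with the players numbered so that $y_1^*\ge\dots\ge y_n^*$. Let $1\le m\le n/2$, and suppose that at least $m$ players are spare. Then there is an extension at some $w^*$, with at most $m$ new players, in which every pairwise stable point $(y,w)$ satisfies
$$w=w^*,\qquad y_i=y_i^*\quad (i=1,\dots,2m).$$

*Proof:* Let $t_1>\dots>t_q$ be the distinct positive numbers among $y_2^*,y_4^*,\dots,y_{2m}^*$, where $q=0$ is possible. Put $N_k=N(t_k)$ and $N_0=\emptyset$. For each $k=1,\dots,q$ we add a player, whose loss is denoted by $w_k$.

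If $y_{2m}^*=0$, we put $t_{q+1}=0$ and add one more player, with loss $w_0$. Otherwise $w_0$ stands for the constant $0$. At most $m$ players have been added.

The choice of the levels has the following consequence, for every $k\geq 1$ for which $t_k$ is defined:
$$y\in W,\ \ y=y^*\text{ on }N_{k-1},\ \ y_i^*>t_k\quad\Longrightarrow\quad y_i\ge y_i^*. \tag{2}$$
To see this, note that the players $i\notin N_{k-1}$ with $y_i^*>t_k$ have consecutive numbers, all below $2m$ and none of them even. So there is at most one. For this player $N(y_i^*)=N_{k-1}\cup\{i\}$, and part 2 of Lemma 3 gives (2).

*Construction.* For $k=1,\dots,q$ let $\gamma_k(y)=p^k\cdot(y-y^*)$, where $p^k$ is given by part 2 of Lemma 3 for $t_k$. Write
$$W=\{y\mid \ell(y)\ge0\ \text{ for all }\ell\in L\},$$
where $L$ is a finite set of affine functions that includes $\gamma_1,\dots,\gamma_q$. Their linear parts have non-negative coefficients, and we scale them so that all non-zero coefficients are at least $1$. We say that $\ell$ *involves* $i$ if the coefficient of $y_i$ is non-zero. Let $\lambda=|L|$, and let $A$ bound the sum of the coefficients of each linear part.

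For $y\in W$ define
$$g_k(y)=\sum_{\ell\in L}\min\{\gamma_k(y),\ell(y)\},\qquad 
\rho(y)=\min\Big\{\sum_i s_i\ \Big|\ s\ge0,\ y-s\in Y\Big\}.$$
The function $g_k$ is concave, polyhedral and non-decreasing, and $0\le\gamma_k\le g_k\le\lambda\gamma_k$ on $W$. The function $\rho$ is convex and polyhedral, hence continuous on $W$, and it vanishes exactly on $Y$.

Let $B$ exceed all coordinates of all points of $Y$, and consider the system
$$y\in W,\quad y\le Be,\quad u\in\mathbb R^q_+,\quad 0\le w_0\le1, \tag{3}$$
$$\sum_{j\le k}u_j\le\sum_{j\le k}g_j(y)\qquad(k=1,\dots,q), \tag{4}$$
$$\rho(y)\le(n+1)\sum_{j\le q}u_j+w_0 . \tag{5}$$
Its solutions form a polytope. Let $T$ be the image of this polytope under the substitution $w_k=t_k-\eta u_k$, $k=1,\dots,q$. Here $0<\eta<1/(\lambda A^2)$, and $\eta$ is so small that $w_1>\dots>w_q>0$ throughout $T$. The section of $T$ at $u=0$, $w_0=0$ is $Y$, so $T$ is an extension at the corresponding vector $w^*$.

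Let $(y,w)\in T$ be pairwise stable. Put $d=y-y^*$ and $G=\sum_k u_k$.

*Step 1: $u_k=g_k(y)$ for all $k$.* If the last inequality in (4) were strict, $w_q$ could be lowered alone. If inequality $k-1$ were strict and inequality $k$ tight, then $u_k>0$, and a small amount could be shifted from $u_k$ to $u_{k-1}$. This would lower $w_{k-1}$ and raise the smaller loss $w_k$. Hence all inequalities in (4) are tight.

*Step 2: $\rho(y)\le nG$ and $w_0=0$.* Let $s$ attain $\rho(y)$, and suppose that $s_i>G$. Every $\ell\in L$ involving $i$ then satisfies
$$\ell(y)\ge \ell(y-s)+s_i>G\ge\gamma_k(y)\quad\text{for all }k.$$
In particular no $\gamma_k$ involves $i$, and a small decrease of $y_i$ leaves every $g_k$ unchanged. It also keeps $y$ in $W$ and lowers $\rho$. This contradicts stability, so $\rho(y)\le nG$. Now (5) holds with $w_0$ replaced by $0$, and stability gives $w_0=0$. Note also that (5) is strict if $G>0$.

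*Step 3: If $\ell\in L$ involves $i$, and either $\ell=\gamma_k$ or $\ell(y)<\gamma_k(y)$, then $y_i\ge w_k$.* Suppose that $y_i<w_k$, and raise both $y_i$ and $u_k$ by a small $\varepsilon$. The term of $g_k$ belonging to $\ell$ rises by at least $\varepsilon$, no term of any $g_j$ falls, and $\rho$ rises by at most $\varepsilon$. Since $y_i<t_k<B$, the constraints (3)–(5) still hold. Thus $w_k$ has been lowered at the expense of the smaller loss $y_i$, a contradiction.

*Step 4: $d=0$ on $N_k$ for $k=1,\dots,q$.* We use induction. Assume that $d=0$ on $N_{k-1}$, and put $\gamma=\gamma_k(y)$. By Step 1, $w_k\ge t_k-\eta\lambda\gamma$. Consequently
$$y_j\ge w_k\quad\Longrightarrow\quad d_j\ge-\eta\lambda\gamma . \tag{6}$$
This is immediate if $y_j^*\le t_k$, and it follows from (2) otherwise.

Suppose that $\gamma>0$. Then some $i\in N_k\setminus N_{k-1}$ has $d_i\ge\gamma/A$. Assume that some $\ell\in L$ involving $i$ has $\ell(y)=0$. By Step 3, (6) applies to every player involved in $\ell$, and therefore
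$$0\ge\ell(y)-\ell(y^*)\ge\gamma/A-A\eta\lambda\gamma>0 .$$
So no such $\ell$ exists, and $y_i$ can be lowered slightly within $W$.

This change leaves $\gamma_j$, and hence $g_j$, equal to zero for $j<k$. Since $u_k\ge\gamma>0$, we can preserve (4) by lowering $u_k$ by the small decrease in $g_k+\dots+g_q$. The strict inequality (5) persists. As $y_i>t_k>w_k$, this contradicts stability.

Hence $\gamma=0$. Step 3 with $\ell=\gamma_k$, together with (6), gives $d\ge0$ on $N_k$. Since $p^k\cdot d=0$, we have $d=0$ on $N_k$.

*Step 5: Conclusion.* All $\gamma_k(y)$ vanish, so $u=0$ and $w=w^*$. If $y_{2m}^*>0$, then $N_q$ contains $1,\dots,2m$, and we are done.

If $y_{2m}^*=0$, then (2) with $k=q+1$, together with $y\ge0$, gives $y\ge y^*$. Suppose that $y_i>y_i^*$. A small decrease of $y_i$ keeps $y$ in $W$, and (4) still holds because $u=0$. A small increase of $w_0$ restores (5). Since $y_i>0=w_0$, this contradicts stability. Hence $y=y^*$. □

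## 5 An Example

Theorem 4 determines two coordinates for each spare player, and Lemma 2 supplies the last two. The following family of programs shows that no more can be achieved.

Let $m\ge0$ and $n\ge2m+3$. Choose $\tau_1>\dots>\tau_{m+1}>\tau_{m+2}=1$, and put $\tau=\tau_1+\dots+\tau_{m+1}$. The constraints are $0\le\xi_k\le2\tau_k$ for $k=1,\dots,m+1$. The players form $m+2$ groups.

- For $k\le m+1$, the group $P_k=\{2k-1,2k\}$ has the objectives $-\xi_k$ and $\xi_k$. Its losses are $\xi_k$ and $2\tau_k-\xi_k$.
- Each member of $P_{m+2}=\{2m+3,\dots,n\}$ has the objective $-\sum_k\xi_k/\tau$ and the loss $\sum_k\xi_k/\tau$.

Let $(\Gamma_0,X_0)$ be the game whose payoff set consists of all attainable objective vectors, and let $Y_0$ be its loss set.

The choice $\xi_k=\tau_k$ gives a point $y^*$ with loss $\tau_k$ on each $P_k$. Any other point has a first index $k$ with $\xi_k\ne\tau_k$, and then a member of $P_k$ loses more than $\tau_k$. So $y^*$ improves every other point and is the nucleolus. The game has two further properties.

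(a) Distinct points of $Y_0$ differ in at least three coordinates. In particular $K(\Gamma_0,X_0)=Y_0$.

(b) For any two groups there is a $d\ne0$, supported on their union, with $y^*\pm d\in Y_0$. For $P_k$ and $P_{m+2}$, vary $\xi_k$ alone. For two groups $P_k$ and $P_l$ with $k,l\le m+1$, vary $\xi_k$ and $\xi_l$ with their sum fixed.

**Theorem 5:** Let $n\ge2m+3$ and $|U|=n+m$. There is a solution concept on $\mathcal G^{MOLP}$ that satisfies the reduced game property and two-person inclusion but does not contain the nucleolus of $(\Gamma_0,X_0)$. If $m=0$, it can be chosen single-valued and equal to the nucleolus on all other games.

*Proof:* Let $N$ be the player set of $\Gamma_0$. In a game whose player set contains $N$, call a point *forbidden* if its restriction to $N$ is $y^*$ and the reduced game on $N$ at this point is $(\Gamma_0,X_0)$. Let $\sigma$ select the pairwise stable points that are not forbidden. A point with a forbidden reduction is itself forbidden, so $\sigma$ inherits both axioms from $K$. It remains to prove that $\sigma$ is never empty.

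This is clear unless the nucleolus $v^*$ of the game is forbidden. In that case, since at most $m$ players lie outside $N$, two of the numbers $\tau_1,\dots,\tau_{m+2}$ differ from all their losses at $v^*$. Take $d$ from (b) for the corresponding two groups, and extend it by zeros. Scale it down so that all strict inequalities between coordinates of $v^*$ persist at the feasible points $v^\pm=v^*\pm d$. Neither point is forbidden. We claim that one of them is pairwise stable.

Otherwise there are improvements $v^\pm+r^\pm$ of $v^\pm$, each changing at most two coordinates. By (a), each of them changes the loss of a player outside $N$. The comparison between such a player's loss and any other loss is the same at $v^\pm$ as at $v^*$, including ties. Hence $r^+$ is negative at those coordinates of its support where $v^*$ is largest, and the same holds for $r^-$.

It follows that $r=r^++r^-$ is non-zero and has this property too. The point $v^*+r/2$ is feasible by convexity, so $v^*+\varepsilon r$ improves $v^*$ for small $\varepsilon>0$. This contradicts Lemma 1.

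If $m=0$, select any point other than $y^*$ in $(\Gamma_0,X_0)$, and the nucleolus elsewhere. All proper reduced games of $(\Gamma_0,X_0)$ have one-point payoff sets, and no game has more players. So both axioms hold. □

## 6 A Two-Person Characterization of the Nucleolus of Games in $\mathcal G^{MOLP}$

The two preceding sections give matching bounds.

**Theorem 6:** Let $\sigma$ be a solution concept on $\mathcal G^{MOLP}$ satisfying the reduced game property and two-person inclusion, and let $(\Gamma,X)$ have $n$ players.

1. If at least $\lfloor(n-1)/2\rfloor$ players are spare, then $Nu(\Gamma,X)\subseteq\sigma(\Gamma,X)$.
2. If $\sigma$ is single-valued and at least one player is spare, then $\sigma(\Gamma,X)=Nu(\Gamma,X)$.

For every $n\ge3$, both numbers of spare players are the smallest possible.

*Proof:* For $n\le2$ both parts follow from Lemma 2. Let $n\ge3$.

For part 1, apply Theorem 4 with $m=\lfloor(n-1)/2\rfloor$, and take a point $(y,w)$ selected by $\sigma$ in the extension. It is pairwise stable by Lemma 2. Hence $w=w^*$, and $y$ differs from $y^*$ in at most $n-2m\le2$ coordinates. The reduced game property gives $y\in\sigma(\Gamma,X)$, and Lemma 2 gives $y=y^*$.

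For part 2, use induction on $n$. The same argument with $m=1$ shows that the point $y$ selected in $(\Gamma,X)$ has $y_1=y_1^*$. Thus $y$ and $y^*$ lead to the same reduced game on $N\setminus\{1\}$. Both $\sigma$ and $Nu$ have the reduced game property, and they agree on that game by induction. Hence $y=y^*$.

Finally, $m<\lfloor(n-1)/2\rfloor$ is equivalent to $n\ge2m+3$, so Theorem 5 proves the last assertion. □

If $U$ is infinite, every solution concept with the two properties therefore satisfies
$$Nu\subseteq\sigma\subseteq K,$$
and both bounds have the two properties themselves. So the nucleolus is the only minimal such solution concept, in contrast to the situation found by Orshan and Sudhölter (2003) for TU-games. If $U$ is finite, containment of the nucleolus is guaranteed for all $n$-person games exactly when $3n\le2|U|+2$.

To compare with Christensen et al. (1996), say that $\sigma$ *settles a player* if in each game some player has the same payoff at all selected points. Every single-valued solution concept settles a player. By part 1 of Lemma 3, so does every solution concept contained in the least core. The main characterization is the following.

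**Theorem 7:** A solution concept $\sigma$ on $\mathcal G^{MOLP}$ equals the nucleolus if and only if it has the reduced game property, settles a player, and is contained in the least core for the games with $|N|\le2$ or $N=U$. The case $N=U$ does not occur when $U$ is infinite.

*Proof:* The nucleolus has these properties by Lemma 1.

Conversely, all points selected in a game with at least two players lead to the same reduced game when the settled player is removed. By induction on $n$, $\sigma$ is single-valued. Part 2 of Theorem 6 now gives $\sigma=Nu$ whenever $N\ne U$.

If $N=U$, the selected point lies in the least core and so shares a coordinate with $y^*$, by Lemma 3. Removing that player and using the case just proved shows that any remaining coordinates agree too. □

The hypotheses of Christensen et al. imply those of Theorem 7, whatever $U$ is. For finite $U$ with $|U|\ge3$, Theorem 5 shows that the condition for $N=U$ cannot be omitted.

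For infinite $U$ the three axioms are independent. The set $K$ satisfies the two basic axioms and differs from $Nu$ in section 5. A single-valued selection from the least core other than $Nu$ violates only the reduced game property.

Finally, the minimizer of $\sum_i y_i^2$ over $Y$, a compromise solution of Yu (1973), violates only two-person inclusion. On $\{y\ge0\mid y_1+2y_2=3\}$ it selects $(3/5,6/5)$ rather than $(1,1)$. This solution is also anonymous and covariant under translations and common rescaling, so Sobolev's axioms alone do not determine the nucleolus on $\mathcal G^{MOLP}$.

## 7 NTU-Games Defined by Multiple Objective Convex Programs

The proof of Theorem 4 uses a finite description of $W$ by inequalities. For single-valued solution concepts, an induction on the number of non-constant objectives can take its place.

**Theorem 8:** A single-valued solution concept $\sigma$ on $\mathcal G^{MOCP}$ satisfying the reduced game property and two-person inclusion equals the nucleolus on every game with a spare player. Consequently Theorem 7 also holds on $\mathcal G^{MOCP}$.

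*Proof:* The second assertion follows from the first as in the proof of Theorem 7.

For the first, fix a program defining $\Gamma$ with the least possible number $r$ of non-constant objectives. We use lexicographic induction on $(r,n)$. Lemma 2 covers $n=1$. It suffices to show that the selected point shares one coordinate with $y^*$, because removing that player lowers $n$ without increasing $r$.

Take $t$ and $p$ from part 1 of Lemma 3, and let $B$ exceed all coordinates of all points of $Y$. Add one spare player with objective zero and loss $w$.

*Case 1: $z^*\in V_N$.* All non-negative loss vectors are then admissible, so an extension need not lie over $W$. Let
$$T=\{(y,w)\mid 0\le y\le Be,\ \ t+\operatorname{dist}(y,Y)\le w\le B'\},$$
where the distance is Euclidean and $B'$ exceeds the lower bound on $w$ throughout the cube. The section of $T$ at $w=t$ is $Y$.

The selected point $(y,w)$ is pairwise stable. Hence $w=t+\operatorname{dist}(y,Y)$. Also $y\le we$, since otherwise some $y_i>w$ could be lowered and $w$ raised by the same small amount.

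Suppose that $w>t$, and let $v\ne y$ be the point of $Y$ nearest to $y$. If $y_i>v_i$, then $y_i$ could be lowered alone, so $y\le v$. If $y_i<v_i$, raising $y_i$ permits a decrease of $w$, so stability gives $y_i\ge w>y_i^*$. It follows that
$$(y-v)\cdot(y^*-v)>0,$$
which is impossible for the nearest point of a convex set containing $y^*$.

Thus $w=t$, the point $y$ is selected in $(\Gamma,X)$, and $y\le te$. By Lemma 3, $y_i=y_i^*$ whenever $p_i>0$.

*Case 2: $z^*\notin V_N$.* Then $r\ge2$ and $t>0$. Put $\gamma(y)=p\cdot y-t$, and let $\pi$ be the smallest positive $p_i$. Let $T$ consist of the points $(v+s,\,t-\eta u)$ with
$$v\in Y,\quad s\ge0,\quad v+s\le Be,\quad \pi s\le2ue, \tag{7}$$
$$u\le\gamma(v+s)+\sum_{i\in N}\min\{\gamma(v+s),s_i\}. \tag{8}$$
These conditions define a compact convex set. Put $\kappa_j=y_j^*-\min_{v\in Y}v_j$. Choose $\eta>0$ so small that $w\ge0$ on $T$ and $\eta(n+1)B<\kappa_j$ for every positive $\kappa_j$. Then $T$ is an extension at $t$.

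Let $(y,w)$ be the selected point, fix a representation $(v,s,u)$ of it, and write $\gamma=\gamma(y)$. By stability (8) is tight, so $\gamma\le u\le(n+1)\gamma$.

If $p_i>0$, then $\pi s_i\le p\cdot s\le\gamma$. If $p_i=0$, then $s_i\le\gamma$, since otherwise $s_i$ could be lowered alone. Hence $\pi s\le ue$. Furthermore
$$p_j>0\ \text{ or }\ s_j<\gamma\quad\Longrightarrow\quad y_j\ge w. \tag{9}$$
Otherwise, raising $s_j$ by a small $\varepsilon$ and $u$ by $\pi\varepsilon$ would be a feasible improvement for two players.

If $\gamma=0$, then $w=t$, and $y$ is selected in $(\Gamma,X)$. By (9) and $p\cdot y=t$, we get $y_j=t=y_j^*$ whenever $p_j>0$, as required.

Suppose that $\gamma>0$. Choose $i$ with $y_i$ maximal, so that $y_i\ge t+\gamma$. Choose $j\ne i$ with a non-constant objective. We claim that there is a $v'\in Y$ with
$$v'_j\le y_j,\qquad \max_l v'_l<y_i .$$

- If $y_j^*\le y_j$, take $v'=y^*$.
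- If $s_j>0$, take $v'=(1-\theta)v+\theta y^*$ with $\theta>0$ small.
- Otherwise (9) gives $w\le y_j=v_j<y_j^*\le t$. Then $\theta=(y_j^*-y_j)/\kappa_j$ lies in $(0,1]$, and $\theta\le\eta(n+1)\gamma/\kappa_j<\gamma/B$. Take $v'=(1-\theta)y^*+\theta\bar v$, where $\bar v$ minimizes the $j$-th coordinate over $Y$. Then $v'_j=y_j$ and $\max_l v'_l\le t+\theta B<t+\gamma$.

Let $s'$ have $j$-th coordinate $y_j-v'_j$ and all other coordinates zero. Move $(v,s)$ a short way towards $(v',s')$, and adjust $u$ so that (8) stays tight. Since $\pi s\le ue$ and $u>0$, the constraints (7) continue to hold. The loss of $j$ is unchanged, while every other loss, including $w$, is now strictly below the old value $y_i$.

Thus, when $j$ is removed from the extension, the restriction of $(y,w)$ lies outside the least core of the reduced game. That game has fewer than $r$ non-constant objectives, and $j$ is spare for it. This contradicts the reduced game property and the induction hypothesis. □

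## 8 Concluding Remarks

A single-valued method that has the reduced game property, and that minimizes the largest loss for one or two objectives, must select the nucleolus whenever one further objective is available. This holds for linear as well as convex programs. For linear programs, a set-valued method with the same two properties cannot exclude the nucleolus once $\lfloor(n-1)/2\rfloor$ further objectives are available, and this number is exact.

The extensions use the freedom, present in the model of Christensen et al. (1996), to choose the payoff set within $V_N$. We have not decided whether part 1 of Theorem 6 has a counterpart for convex programs.
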